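# Reverse Error Bounds for Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an $m\times m$ linear matrix inequality in $n$ variables, $m\geqslant2$, whose linear part takes a positive definite value. Deng and Hu bounded the Hausdorff distance between two perturbed feasible sets by a multiple of the distance between the perturbations. We ask whether this bound can be reversed, and at what loss. It can never be reversed for $n\leqslant2$, and it can be reversed globally for almost every such inequality with $n\geqslant3$. For $6\leqslant n\leqslant m$, the least possible ratio of the upper and lower constants has order exactly $m/(n\log(em/n))$. We apply the results to the recovery of a perturbation from optimal values and to patterned covariance matrices.

**Key words:** Error bounds, Hausdorff distance, Inverse problems, Semidefinite programming, Sensitivity analysis

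## 1. Introduction

Let $B_0,B_1,\ldots,B_n$ be real symmetric matrices of order $m\geqslant2$, and put $B(x)=\sum_{i=1}^n x_iB_i$. Each symmetric matrix $P$ defines a perturbed semidefinite program

$$\text{(P)}\quad\text{minimize}\quad f(x)\qquad\text{subject to}\quad B(x)+B_0-P\succeq0,$$

whose feasible set is denoted by $S(P)$. Deng and Hu [1, Theorem 2.1] proved that if $\lambda_{\min}[B(\hat x)]=\tau^{-1}>0$ for a unit vector $\hat x$, then

$$d_\infty(S(P),S(Q))\leqslant\tau\|P-Q\|\quad\text{for all }P,Q,\tag{1}$$

where $d_\infty$ is the Hausdorff distance. The right side of (1) is easy to compute, but it is a reliable estimate of the left side only if an opposite inequality also holds. This is not obvious even qualitatively, since $P$ has $m(m+1)/2$ free entries while $S(P)$ may lie in a space of very small dimension.

In this paper we study the opposite inequality under the hypothesis of (1). Let $\underline\tau(B)$ and $\overline\tau(B)$ be the best constants such that

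$$\underline\tau(B)\|P-Q\|\leqslant d_\infty(S(P),S(Q))\leqslant\overline\tau(B)\|P-Q\|\quad\text{for all }P,Q.$$

They do not depend on $B_0$. We call $\overline\tau(B)/\underline\tau(B)\in[1,\infty]$ the *distortion* of $B$. Let $D(n,m)$ be its infimum over all $B$ that take a positive definite value. We show that the distortion is always infinite for $n\leqslant2$, and is finite for almost every such $B$ when $n\geqslant3$, however large $m$ is. Our main result is that

$$\frac1{11}\,\frac{m}{n\log(em/n)}\leqslant D(n,m)\leqslant C\,\frac{m}{n\log(em/n)}\qquad(6\leqslant n\leqslant m),\tag{2}$$

where $C$ is an absolute constant. For $n>m$ we have $D(n,m)=1$. The exact order for $n=3,4,5$ is left open.

Estimates in the direction of (1) also underlie counting arguments for the size of semidefinite representations [2, 3]. In the opposite direction, the closest results known to us are qualitative. A smooth plane curve has finitely many inequivalent symmetric determinantal representations [4], and a general tuple of at least three matrices is determined by its characteristic polynomial up to conjugacy and finitely many choices [5]. In quantum tomography, Chen et al. [6] showed that $O(m)$ observables distinguish every pure state from all other states. This is close to our easy case $n>m$, and Proposition 2.1 is a dual form of their observation on unique ground states. Testing a symmetric matrix on sparse vectors is studied in [7]. We know of no earlier estimate of $D(n,m)$ for $n\leqslant m$.

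We use the following notation. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix, $e_i$ is a coordinate vector, and $\mathbf1$ is the vector of ones. For a linear space $L$ of symmetric matrices containing a positive definite matrix, let $U(L)$ be the set of unit vectors that span the null space of some positive semidefinite member of $L$. If $I\in L$, these are the unit eigenvectors belonging to simple smallest eigenvalues of members of $L$. For symmetric $E$, put

$$\|E\|_L=\sup_{u\in U(L)}|u^TEu|,\qquad\Delta(L)=\sup_{E\ne0}\frac{\|E\|}{\|E\|_L}.$$

The range of $B$ is $L_B$, and $c(u)=(u^TB_1u,\ldots,u^TB_nu)^T$.

## 2. Reverse error bounds

The following hypothesis from [1] is in force throughout.

ASSUMPTION 1. $\lambda_{\min}[B(\hat x)]=\tau^{-1}>0$ for some unit vector $\hat x$.

The smallest admissible $\tau$ is $\min\{\|x\|\mid B(x)\succeq I\}$. This is the distance from $0\in S(B_0)$ to $S(B_0+I)$, so by (1) it equals $\overline\tau(B)$.

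We shall use Finsler's lemma in the following form: if $A\succeq0$ and the symmetric matrix $M$ is positive definite on $\ker A$, then $A+sM\succ0$ for all small $s>0$. Our first result says that certain asymptotic supporting hyperplanes of $S(P)$ move linearly with $P$.

PROPOSITION 2.1. *For every $u\in U(L_B)$ and all symmetric $P,Q$,*

$$\inf\{c(u)^Tx\mid x\in S(P)\}=u^T(P-B_0)u,\tag{3}$$

*and*

$$d_\infty(S(P),S(Q))\geqslant\frac{|u^T(P-Q)u|}{\|c(u)\|}.\tag{4}$$

*Proof.* Since $c(u)^Tx=u^TB(x)u$, the infimum is at least $u^T(P-B_0)u$. Assumption 1 gives $c(u)\neq0$.

Choose $z$ with $B(z)\succeq0$ and $\ker B(z)=\mathbb Ru$, so that $c(u)^Tz=0$. Let $x$ be any vector with $c(u)^Tx>u^T(P-B_0)u$. By Finsler's lemma, $x+z/s\in S(P)$ for small $s>0$, and this point has the same objective value as $x$. This proves (3). The infima of $c(u)^Tx$ over two sets differ by at most $\|c(u)\|$ times their Hausdorff distance, which gives (4). □

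COROLLARY 2.1. *If $L$ is a space of symmetric matrices of order $m$ with $I\in L$ and $\dim L\leqslant n$, then $D(n,m)\leqslant\Delta(L)$.*

*Proof.* Let $I,A_2,\ldots,A_n$ span $L$, and take $B_1=I$ and $B_i=\eta A_i$ for $i\geqslant2$. Then $\overline\tau(B)\leqslant1$, and $\|c(u)\|\to1$ uniformly on the unit sphere as $\eta\downarrow0$. Apply (4). □

We next determine how many variables a reverse bound requires. We use a theorem of Józefiak [8]. Suppose that the minors of order $m-1$ of a symmetric $m\times m$ matrix of linear forms have a common complex zero set of codimension at least three. Then all polynomial relations among the $m(m+1)/2$ entries on and above the diagonal of its adjugate are generated by relations whose coefficients are linear forms. In particular, these entries are linearly independent.

THEOREM 2.1. *Let Assumption 1 hold.*

(a) *If $n\leqslant2$, then $S(P)=S(Q)$ for some $P\neq Q$.*

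(b) *If $\{x\in\mathbb C^n\mid\nabla\det B(x)=0\}$ has dimension at most $n-3$, then $\Delta(L_B)<\infty$ and $\underline\tau(B)>0$.*

(c) *If $n\geqslant3$, the condition in* (b) *holds for all $(B_1,\ldots,B_n)$ outside a proper algebraic set.*

*Proof.* (a) The space $L_B$ is spanned by a positive definite matrix and at most one other matrix. Hence there is an invertible $T$ such that $T^TB(x)T$ is diagonal for all $x$. The matrix $J=T\operatorname{diag}(-1,1,\ldots,1)T^{-1}$ satisfies $J^TB(x)J=B(x)$, and therefore

$$S(B_0+P)=S(B_0+J^TPJ).\tag{5}$$

Since $J\ne\pm I$, we have $J^TPJ\neq P$ for some $P$.

(b) The form $g(x)=\det B(x)$ is irreducible over $\mathbb C$. Indeed, a nontrivial factorization $g=g_1g_2$ would make $\nabla g$ vanish on $\{g_1=g_2=0\}$, which has dimension at least $n-2$. Since $\partial_ig=\operatorname{tr}(B_i\operatorname{adj}B(x))$, the hypothesis of Józefiak's theorem also holds.

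Let $\Gamma$ be the boundary of the cone $\{x\mid B(x)\succeq0\}$. By Assumption 1 it has dimension $n-1$, so it is Zariski dense in the irreducible hypersurface $g=0$. For $x\in\Gamma$, the matrix $\operatorname{adj}B(x)$ is either zero or a multiple of $uu^T$ with $u\in U(L_B)$.

Suppose that $\|E\|_{L_B}=0$. Then $\operatorname{tr}(E\operatorname{adj}B(x))$ vanishes on $\Gamma$ and is divisible by $g$. Its degree is less than $m$, so it is zero, and Józefiak's theorem gives $E=0$. Thus $\|\cdot\|_{L_B}$ is a norm. The conclusion follows from (4) and the equivalence of norms.

(c) In the space of complex symmetric matrices, the hypersurface $\det=0$ is smooth outside the matrices of corank at least two, which form a set of codimension three. By Bertini's theorem, $g(x_1,x_2,x_3,0,\ldots,0)$ defines a smooth projective plane curve for general $B_1,B_2,B_3$. The cone $\{\nabla g=0\}$ then meets a three-dimensional subspace only at the origin, so its dimension is at most $n-3$. □

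We turn to the lower bound in (2). Define

$$Z(P)=\{u\in\mathbb R^m\mid\|u\|=1,\ (B(x)+B_0-P)u=0\text{ for some }x\in\mathbb R^n\}.$$

This set is nonempty by Assumption 1. The next two lemmas show that only these vectors affect the motion of $S(P)$, and that for almost every $P$ their tensor powers span a small space.

LEMMA 2.1. *Let $E\succeq0$ and $\gamma,\delta>0$. If $u^TEu<\gamma$ for all $u\in Z(P+sE)$ and all $s\in[0,\delta]$, then $d_\infty(S(P),S(P+\delta E))\leqslant\tau\gamma\delta$.*

*Proof.* We have $S(P+\delta E)\subset S(P)$. Given $x\in S(P)$, put

$$M(s)=B(x+s\tau\gamma\hat x)+B_0-P-sE,$$

and let $s_0$ be the largest $s\in[0,\delta]$ with $M(s)\succeq0$. The unit null vectors of $M(s_0)$ lie in $Z(P+s_0E)$. Hence the derivative $M'\succeq\gamma I-E$ is positive definite on $\ker M(s_0)$. Finsler's lemma forces $s_0=\delta$, so $x+\delta\tau\gamma\hat x\in S(P+\delta E)$. □

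LEMMA 2.2. *Let $n<m$ and let $p$ be a positive integer. For almost every $P$,*

$$\dim\operatorname{span}\{u^{\otimes p}\mid u\in Z(P)\}\leqslant H:=\binom mn\binom{n+p-1}{p}.$$

*Proof.* For a tuple $\mathcal A=(A_0,\ldots,A_n)$ of symmetric matrices, consider the ideal generated by the maximal minors of the $m\times(n+1)$ matrix $[A_0u,\ldots,A_nu]$. Let $\mathcal J(\mathcal A)$ be the space of forms of degree $p$ in this ideal.

If $A_i=\operatorname{diag}(1,\ldots,m)^i$, the Vandermonde formula shows that the minors are nonzero multiples of the squarefree monomials of degree $n+1$. The codimension of $\mathcal J(\mathcal A)$ is then the number of monomials of degree $p$ involving at most $n$ variables, which is at most $H$.

In general, $\mathcal J(\mathcal A)$ is the column space of a matrix depending polynomially on $\mathcal A$. Its codimension is therefore at most $H$ for a dense set of tuples. For each such tuple,

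$$\dim\operatorname{span}\{u^{\otimes p}\mid A_0u,\ldots,A_nu\text{ are linearly dependent}\}\leqslant H,\tag{6}$$

because every member of $\mathcal J(\mathcal A)$ annihilates this span.

It remains to pass to the given $B$, which need not be generic. On the product of $\mathbb R^n$ and the unit sphere, define $\Phi_P(x,u)=(B(x)+B_0-P)u$. The derivative with respect to $P$ maps onto $\mathbb R^m$. By the parametric transversality theorem, $0$ is a regular value of $\Phi_P$ for almost every $P$. For such a $P$, the implicit function theorem shows that each zero of $\Phi_P$ persists, with a small displacement, under small changes of $(B_0-P,B_1,\ldots,B_n)$. If $H+1$ vectors of $Z(P)$ had linearly independent $p$th tensor powers, then (6) would fail for all nearby tuples, a contradiction. □

We combine these lemmas with the method of averaging over tensor powers, as used by Barvinok [9] and Harrow [10].

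THEOREM 2.2. *Let Assumption 1 hold and let $n<m$. For almost every $P$, there is a nonzero $E\succeq0$ of rank at most two such that, for all small $\delta>0$,*

$$d_\infty(S(P),S(P+\delta E))\leqslant11\,\frac{n\log(em/n)}{m}\,\tau\|\delta E\|.$$

*Proof.* Put $\ell=n\log(em/n)$ and $p=\lceil\ell\rceil$. Then $\binom mn\leqslant e^p$ and $n+p-1\leqslant2\ell$. For a unit vector $v\in\mathbb C^m$, let

$$\phi(P,v)=\sup_{u\in Z(P)}|u^Tv|^2.$$

This function is semialgebraic, so it is continuous outside a set of measure zero. By Fubini's theorem, almost every $P$ has two properties: the bound of Lemma 2.2 holds, and $\phi$ is continuous at $(P,v)$ for almost every $v$. Fix such a $P$.

Let $\Pi$ be the orthogonal projection onto the complex span of $\{u^{\otimes p}\mid u\in Z(P)\}$. By the Cauchy–Schwarz inequality, $\phi(P,v)^p\leqslant\|\Pi v^{\otimes p}\|^2$. If $v$ is uniformly distributed on the sphere, the mean of $(vv^*)^{\otimes p}$ is the projection onto the symmetric tensors divided by $\binom{m+p-1}p$; see [10]. Hence

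$$\mathbb E\,\phi(P,v)^p\leqslant\frac{H}{\binom{m+p-1}p}=\binom mn\prod_{i=0}^{p-1}\frac{n+i}{m+i}\leqslant\left(\frac{2e\ell}m\right)^p.$$

Since $4e<11$, there is a point of continuity $(P,v)$ with $\phi(P,v)<\gamma:=11\ell/(2m)$.

The matrix $E=\operatorname{Re}(vv^*)$ is positive semidefinite, has rank at most two, and has trace one. Thus $\|E\|\geqslant1/2$. Also $u^TEu=|u^Tv|^2$ for real $u$. By continuity, Lemma 2.1 applies for all small $\delta$, and it bounds the distance by $\tau\gamma\delta\leqslant2\gamma\tau\|\delta E\|$. □

To match this bound, we construct small spaces $L$ for which $\Delta(L)$ is small. The first construction uses the polynomials that exhibit the neighborliness of cyclic polytopes [11].

LEMMA 2.3. *Let $\Lambda$ be diagonal with distinct diagonal entries, and let $\eta>0$. If $L$ contains*

$$I,\quad\Lambda,\quad\Lambda^2,\quad\Lambda^3,\quad\Lambda^4+\eta\mathbf1\mathbf1^T,\tag{7}$$

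*then every entry of a symmetric matrix $E$ is at most $2\|E\|_L$ in absolute value. In particular, $\Delta(L)\leqslant2m$.*

*Proof.* Write $\Lambda=\operatorname{diag}(\sigma_1,\ldots,\sigma_m)$. For $a\neq b$, the matrices

$$(\Lambda-\sigma_aI)^2\quad\text{and}\quad(\Lambda-\sigma_aI)^2(\Lambda-\sigma_bI)^2+\eta\mathbf1\mathbf1^T$$

are positive semidefinite members of $L$. Their null spaces are spanned by $e_a$ and $e_a-e_b$ respectively. Hence $|E_{aa}|$ and $|(E_{aa}+E_{bb})/2-E_{ab}|$ are at most $\|E\|_L$. □

One more matrix gains a logarithmic factor. We place nets on blocks of about $\log m$ coordinates, a familiar device in polytopal approximation of the ball [12]. The five matrices (7) select a pair of blocks. The coefficient of the sixth matrix then selects a net vector in each of the two blocks.

LEMMA 2.4. *There is an absolute constant $C_0$ such that, for every $m$, some space $L$ of symmetric matrices of order $m$ satisfies $I\in L$, $\dim L\leqslant6$ and $\Delta(L)\leqslant C_0m/\log(em)$.*

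*Proof.* By Lemma 2.3 we may assume that $m$ is large. Put $t=\lfloor\frac14\log_3m\rfloor$. A maximal $1$-separated subset of the unit sphere of $\mathbb R^t$ has at most $3^t$ points. Adding their negatives gives a set $\mathcal N=-\mathcal N$ of unit vectors with

$$|\mathcal N|\leqslant2m^{1/4},\qquad\max_{w\in\mathcal N}w^Ty\geqslant\|y\|/2\quad(y\in\mathbb R^t).\tag{8}$$

Let $r_0=|\mathcal N|^2\lceil\log_2m\rceil$, and write $m=qt+r$ with $r_0\leqslant r<r_0+t$. Then $r=O(\sqrt m\log m)$. Divide the first $qt$ coordinates into $q$ blocks of length $t$.

For $w,w'\in\mathcal N$ and $1\leqslant\nu\leqslant\lceil\log_2m\rceil$, form the vector in $\mathbb R^{qt}$ whose $i$th block is $w$ or $w'$ according as the $\nu$th binary digit of $i-1$ is $0$ or $1$. List these vectors, with repetitions, as $s_1,\ldots,s_r$. For any $i\neq i'$ and $w,w'\in\mathcal N$, some $s_j$ has $w$ in block $i$ and $w'$ in block $i'$.

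For parameters $R>1$ and $\epsilon>0$, define

$$\Lambda_0=\operatorname{diag}(I_t,2I_t,\ldots,qI_t,0_r),\qquad G=\begin{pmatrix}0&\epsilon W\\\epsilon W^T&\Theta\end{pmatrix},$$

where $W=[Rs_1,R^2s_2,\ldots,R^rs_r]$ and $\Theta=\operatorname{diag}(R^4,R^8,\ldots,R^{4r})$. Fix $i\ne i'$ and $j$, and consider

$$A=\frac{(\Lambda_0-iI)^2(\Lambda_0-i'I)^2}{(ii')^2}+R^{-4j}G=A_0+\epsilon A_1.$$

The matrix $A_0$ is diagonal and positive semidefinite, and it equals $I+R^{-4j}\Theta$ on the last $r$ coordinates. Its null space consists of the vectors supported on blocks $i$ and $i'$. If $\Pi$ is the orthogonal projection onto this null space, then $\Pi A_1\Pi=0$.

Let $\Pi_\epsilon$ be the spectral projection of $A$ for the eigenvalues that tend to zero with $\epsilon$, and let $A_0^+$ be the pseudoinverse of $A_0$. Second-order perturbation theory [13, Chapter II, §2] gives

$$\lim_{\epsilon\to0}\epsilon^{-2}A\Pi_\epsilon=-\Pi A_1A_0^+A_1\Pi=-R^{-6j}\sum_{l=1}^r\frac{(\Pi s_l)(\Pi s_l)^T}{R^{2(l-j)}+R^{2(j-l)}},$$

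where the vectors $s_l$ are extended by zeros. As $R\to\infty$, the sum tends to the rank-one matrix $\frac12(\Pi s_j)(\Pi s_j)^T$.

There are finitely many triples $(i,i',j)$. We can therefore choose first $R$ large and then $\epsilon$ small so that, for every triple, the smallest eigenvalue of $A$ is simple and has a unit eigenvector within $1/(2m)$ of $\Pi s_j/\sqrt2$.

Now choose a diagonal $\Lambda$ with distinct diagonal entries close to $\Lambda_0$, and choose $\eta>0$ small. Let $L$ be spanned by $G$ and the matrices (7). Each $A$ is a linear combination of $I,\Lambda_0,\ldots,\Lambda_0^4,G$, and simple eigenvalues and their eigenvectors are stable under small perturbations. We may thus arrange that $U(L)$ contains a vector within $1/m$ of each

$$y=(e_i\otimes w+e_{i'}\otimes w')/\sqrt2,\qquad i\ne i',\quad w,w'\in\mathcal N.$$

Suppose that $\|E\|_L\leqslant1$. By Lemma 2.3, the entries of $E$ are bounded by $2$ and $\|E\|\leqslant2m$. Hence $|y^TEy|\leqslant1+2\|E\|/m\leqslant5$ for all the vectors $y$ above. Comparing $w'$ with $-w'$ gives $|w^TE^{ii'}w'|\leqslant5$, where $E^{ii'}$ is the $(i,i')$ block of $E$. Two applications of (8) give $\|E^{ii'}\|\leqslant20$.

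Each diagonal block has norm at most $2t$. The part of $E$ in the last $r$ rows or columns has Frobenius norm at most $2\sqrt{2rm}$. Consequently,

$$\|E\|\leqslant20q+2t+2\sqrt{2rm}=O(m/\log m).\qquad\square$$

The last lemma joins any number of such spaces while losing only a constant factor.

LEMMA 2.5. *For $b=1,\ldots,k$, let $L_b$ be a space of symmetric matrices of order $m_b$ with $I\in L_b$ and $\Delta(L_b)\leqslant\Delta$. Then there is a space $L$ of symmetric matrices of order $\sum_b m_b$ with*

$$I\in L,\qquad\dim L\leqslant\sum_b\dim L_b+2k-1,\qquad\Delta(L)\leqslant5\Delta.$$

*Proof.* Regard the spaces $\mathbb R^{m_b}$ as coordinate blocks. Choose a countable dense subset $U_b$ of $U(L_b)$, and a vector $y_b\in\mathbb R^{m_b}$ orthogonal to no member of $U_b$. Let $L$ be spanned by $L_1\oplus\cdots\oplus L_k$, the $k$ matrices $y_by_b^T$, and the $k-1$ matrices $y_by_{b+1}^T+y_{b+1}y_b^T$.

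Let $u=\sum_b\alpha_bu_b$, where $u_b\in U_b$ and all $\alpha_b\neq0$. Choose positive semidefinite $A_b\in L_b$ with null space $\mathbb Ru_b$, and put $h_b=(y_{b+1}^Tu)y_b-(y_b^Tu)y_{b+1}$. Then

$$A_1\oplus\cdots\oplus A_k+\sum_{b<k}h_bh_b^T$$

is a positive semidefinite member of $L$. Its null vectors are the vectors $\sum_b\beta_b\alpha_bu_b$ with $\beta_1=\cdots=\beta_k$. Thus $u/\|u\|\in U(L)$.

Suppose that $\|E\|_L\leqslant1$. By continuity, $|u^TEu|\leqslant\|u\|^2$ on

$$\Omega=\Big\{\sum_b\alpha_bu_b\ \Big|\ \alpha_b\in\mathbb R,\ u_b\in\overline{U(L_b)}\Big\}.$$

In particular, the block diagonal part of $E$ has norm at most $\Delta$.

Let $v=\sum_bv_b\neq0$. Applying $\Delta(L_b)\leqslant\Delta$ to $v_bv_b^T$, we find $u_b\in\overline{U(L_b)}$ with $u_b^Tv_b\geqslant\Delta^{-1/2}\|v_b\|$. The unit vector $u=\sum_b\|v_b\|u_b/\|v\|\in\Omega$ is supported on the same blocks as $v$ and satisfies

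$$u^Tv\geqslant\Delta^{-1/2}\|v\|.\tag{9}$$

Let $\Pi$ project onto a set of blocks. If $u,u'\in\Omega$ are unit vectors in the ranges of $\Pi$ and $I-\Pi$, then $u\pm u'\in\Omega$, and polarization gives $|u^TEu'|\leqslant1$. Two applications of (9) yield $\|\Pi E(I-\Pi)\|\leqslant\Delta$. The average of $4\Pi E(I-\Pi)$ over all $2^k$ sets of blocks is $E$ minus its block diagonal part. Hence $\|E\|\leqslant5\Delta$. □

THEOREM 2.3. *Let $m\geqslant2$.*

(a) *$D(n,m)$ is finite if and only if $n\geqslant3$.*

(b) *There is an absolute constant $C$ such that, for $6\leqslant n\leqslant m$,*

$$\frac1{11}\,\frac{m}{n\log(em/n)}\leqslant D(n,m)\leqslant C\,\frac{m}{n\log(em/n)}.$$

*The lower bound holds for all $1\leqslant n\leqslant m$.*

(c) *$D(n,m)=1$ for $n>m$.*

*Proof.* Assumption 1 defines a nonempty open set of tuples, so (a) follows from Theorem 2.1. The lower bound in (b) is trivial for $n=m$. For $n<m$ it follows from Theorem 2.2 with $\tau=\overline\tau(B)$.

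For $6\leqslant n\leqslant15$, Lemma 2.4 and Corollary 2.1 give the upper bound with $C=15C_0$. For $n\geqslant16$, put $k=\lfloor n/8\rfloor$ and split $m$ into $k$ parts $m_b$ that differ by at most one. Then $m/n\leqslant m_b\leqslant32m/n$. Lemmas 2.4 and 2.5 give a space $L$ containing $I$ with

$$\dim L\leqslant8k-1\leqslant n,\qquad\Delta(L)\leqslant\frac{160\,C_0\,m}{n\log(em/n)}.$$

Corollary 2.1 completes the proof of (b).

For (c), take $L=\{\alpha I+e_1z^T+ze_1^T\mid\alpha\in\mathbb R,\ z\in\mathbb R^m\}$, which has dimension $m+1$. For every $y\in\mathbb R^{m-1}$ it contains

$$\begin{pmatrix}\|y\|^2&-y^T\\-y&I\end{pmatrix}\succeq0,$$

whose null space is spanned by $(1,y)$. Thus $U(L)$ is dense in the unit sphere and $\Delta(L)=1$. Apply Corollary 2.1. □

REMARK 2.1. Lemma 2.3 gives $D(5,m)\leqslant2m$, which is within a logarithmic factor of the lower bound. For $n=3,4$ we have proved only finiteness and the lower bound.

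## 3. Applications

### 3.1. RECOVERING A PERTURBATION FROM OPTIMAL VALUES

Theorem 2.2(a) of [1] bounds the change in the optimal value of a linear objective in terms of $\|P-Q\|$. Proposition 2.1 gives a converse, together with a computable lower bound for $\underline\tau(B)$.

Suppose that $\Delta(L_B)<\infty$, and put $N=m(m+1)/2$. Then there are $u_1,\ldots,u_N\in U(L_B)$ such that the matrices $u_ju_j^T$ form a basis of the symmetric matrices. Let $F_1,\ldots,F_N$ be the dual basis for the trace inner product, and let $V_j(P)$ be the infimum in (P) for $f(x)=c(u_j)^Tx$.

THEOREM 3.1. *Suppose that Assumption 1 holds and $\Delta(L_B)<\infty$. Then, for all symmetric $P$ and $Q$,*

$$P=B_0+\sum_{j=1}^NV_j(P)F_j$$

*and*

$$\|P-Q\|\leqslant\Big(\sum_{j=1}^N\|c(u_j)\|\,\|F_j\|\Big)\,d_\infty(S(P),S(Q)).$$

*Proof.* By (3), $V_j(P)$ is the coefficient of $F_j$ in the expansion of $P-B_0$. The inequality then follows from (4). □

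By Theorem 2.1, this applies to almost every system with $n\geqslant3$ that satisfies Assumption 1. In particular, a general constraint in three variables with a positive definite direction allows the whole matrix $P$ to be recovered from the optimal values of $N$ fixed linear objectives.

### 3.2. PATTERNED COVARIANCE MATRICES

Consider the covariance pattern

$$\Sigma=\begin{pmatrix}a_1&a_2&\cdots&a_m\\a_2&a_0&&0\\\vdots&&\ddots&\\a_m&0&&a_0\end{pmatrix},$$

which describes one response and $m-1$ uncorrelated predictors of equal variance. Take $x=(a_0,\ldots,a_m)$ and $B(x)=\Sigma$. Assumption 1 holds with $\tau=\sqrt2$, and $L_B$ is the space used in the proof of Theorem 2.3(c). For a unit vector $u$ with first coordinate $\xi$,

$$\|c(u)\|^2=1+2\xi^2(1-\xi^2)\leqslant3/2.$$

Hence (1) and (4) give, for every $m$ and all $P,Q$,

$$\sqrt{2/3}\,\|P-Q\|\leqslant d_\infty(S(P),S(Q))\leqslant\sqrt2\,\|P-Q\|.$$

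The three patterns considered in [1] behave differently. The circulant pattern is invariant under a cyclic shift of the indices, and the other two are invariant under the exchange of the first two indices. By the argument for (5), none of them admits a reverse bound.

Removing such symmetries is not enough to make (1) accurate. By Theorem 2.2, for every pattern with $n<m$ parameters that contains a positive definite matrix, and near almost every $P$, there are perturbations for which (1) overestimates the motion of the feasible set by a factor of at least $m/(11n\log(em/n))$. A two-sided estimate whose constants have bounded ratio therefore requires a number of parameters at least proportional to $m$.
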